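# Optimal model averaging in linear mixed-effects models with estimated variance components

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This article concerns the weights of Zhang, Zou & Liang (2014) for averaging $S$ linear mixed-effects models fitted to $N$ observations with independent homoscedastic normal errors. Let $d$ be the number of models plus the total linear dimension of their covariance structures. For known error variance and maximum likelihood or restricted maximum likelihood fits, we prove that the weights are asymptotically optimal in risk whenever the optimal risk dominates $d\log N$. Nothing is assumed about the design, the mean, or the convergence or derivatives of the variance component estimators.

Optimality in loss is proved in three settings. In particular, divergence of the optimal loss suffices for boundedly many models of bounded dimension, given convex covariance structures, comparable clusters and bounded average squared mean per cluster. A derivative-free criterion has excess loss of order at most $d\log N$ for any variance component estimators. For models with at most one variance component and $2\le S\le N^a$, $a<1$, this order and the risk threshold are sharp over unrestricted designs and means. The upper bounds extend to an error variance estimated from residuals with mean squared error $O(1/N)$.

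*Some key words*: Asymptotic optimality; Degrees of freedom; Model averaging; Oracle inequality; Variance component.

## 1. INTRODUCTION

Fitting a linear mixed-effects model (Laird & Ware, 1982) involves choosing fixed effects, random effects and a covariance structure. Averaging over candidates avoids committing to one choice. A weighting method is asymptotically optimal if its loss, or risk, divided by that of the best weight vector tends to one. Hansen (2007), Wan et al. (2010) and Zhang (2021) established this property for least squares.

Zhang et al. (2014) extended it to mixed models, using the degrees of freedom of Liang et al. (2008) and Greven & Kneib (2010). Their theorem assumes that the estimated variance components converge at a prescribed rate and have small derivatives with respect to the data. It also requires the optimal risk to dominate the square root of the largest candidate risk. The threshold is therefore at least $N^{1/2}$ once a candidate has risk of order $N$, which excludes weak random effects.

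Finite-sample theory has since advanced for other estimators. Bellec (2018) obtained sharp oracle inequalities for affine estimators. Peng (2026) showed that Mallows weights for $S$ affine estimators with bounded operator norms have excess loss $O(\sigma^2S)$, where $\sigma^2$ is the error variance. Kneip (1994) and Bellec & Yang (2020) studied tuning within an ordered family of linear smoothers. Among nonlinear estimators, Bellec & Zhang (2021) treated Lipschitz maps, and Barnhard (2026) averaged shrinkage rules with trained hyperparameters under smoothness conditions. A mixed-model fit is not affine, and it can jump when the maximum of the likelihood passes from one mode to another.

We analyse the weights of Zhang et al. (2014) without convergence or smoothness assumptions. For a bounded number of models and variance parameters, the threshold for risk optimality becomes $\log N$ for every design. With comparable clusters and bounded dimensions, divergence of the optimal risk is enough. We also show that the logarithm cannot be removed in general, so the bound $O(\sigma^2S)$ fails when variance components are estimated by maximum likelihood. The main tool is that a likelihood-based fit is a subgradient of a convex function, which allows us to bound its derivatives instead of assuming that they are small.

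## 2. WEIGHT CHOICE AND OPTIMALITY

The responses from $n$ clusters, of total size $N\ge3$, satisfy
$$
y=\mu+\varepsilon,\qquad \mu=X\beta+Zb,\qquad \varepsilon\sim N(0,\sigma^2I_N),
$$
with $\varepsilon$ independent of the random effects $b$. Expectations and finite-sample probabilities are conditional on $b$, so $\mu$ may be any vector. Convergence in probability refers to the joint law of $(b,\varepsilon)$ as $N\to\infty$. For now $\sigma^2$ is known. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the nonnegative-definite order.

Candidate $s$ has a fixed-effects matrix $X_{(s)}$ of full column rank $p_s$ and a random-effects matrix $Z_{(s)}=\mathrm{diag}(Z_{(s),1},\ldots,Z_{(s),n})$ with $k_s$ columns per block. Its random-effects covariance matrix belongs to a set $\mathcal D_s$ of nonnegative-definite matrices, whose linear span has dimension $J_s$. Taking $\mathcal D_s=\{0\}$ removes the random effects. Put
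$$
K_s(D)=\sigma^{-2}Z_{(s)}\mathrm{diag}(D,\ldots,D)Z_{(s)}',\qquad B_s(D)=\{I+K_s(D)\}^{-1}.
$$
Let the columns of $Q_s$ be an orthonormal basis of the orthogonal complement of the columns of $X_{(s)}$. The best linear unbiased predictor is $P_s(D)y$, where $P_s=I-A_s$ and
$$
A_s=B_s-B_sX_{(s)}(X_{(s)}'B_sX_{(s)})^{-1}X_{(s)}'B_s=Q_s(I+Q_s'K_sQ_s)^{-1}Q_s'. \tag{1}
$$
In particular, $0\preceq I-B_s\preceq P_s\preceq I$.

Given estimators $\hat D_s\in\mathcal D_s$, write $\hat P_s=P_s(\hat D_s)$ and $\hat\mu_s=\hat P_sy$. For $w$ in the unit simplex $\mathcal W$, let $\hat P(w)=\sum_sw_s\hat P_s$ and $\hat\mu(w)=\hat P(w)y$. Define $L(w)=\|\hat\mu(w)-\mu\|^2$, $R(w)=EL(w)$ and
$$
L_0=\inf_{w\in\mathcal W}L(w),\qquad R_0=\inf_{w\in\mathcal W}R(w),\qquad L_{\max}=\max_s\|\hat\mu_s-\mu\|^2 .
$$

The weight vector $\hat w$ of Zhang et al. (2014) minimizes
$$
\|y-\hat\mu(w)\|^2+2\sigma^2\sum_sw_s\rho_s,\qquad \rho_s=\mathrm{tr}(\partial\hat\mu_s/\partial y'), \tag{2}
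$$
over $\mathcal W$. We also consider the minimizer $\check w$ of
$$
\|y-\hat\mu(w)\|^2+2\sigma^2\,\mathrm{tr}\,\hat P(w), \tag{3}
$$
which uses the degrees of freedom in the conditional AIC of Vaida & Blanchard (2005). Set
$$
d=\sum_{s=1}^S(1+J_s),\qquad v=d\log N,\qquad \bar v=(1+\max_sJ_s)\log N+\log S .
$$
Unless stated otherwise, $C$ denotes a universal constant that may change between occurrences.

**THEOREM 1.** *For any designs, any $\mu$, any estimators $\hat D_s$ and any $x\ge0$, with probability at least $1-e^{-x}$,*
$$
L(\check w)\le L_0+C\min\big[\sigma^2(v+x),\ \sigma\{(\bar v+x)L_{\max}\}^{1/2}+\sigma^2(\bar v+x)\big]. \tag{4}
$$
*Under Assumption A2 in the Appendix, which requires bounded dimensions and comparable clusters, $v$ may be replaced by $1$, with $C$ depending on the constant in that assumption.*

Thus $E\{L(\check w)-L_0\}\le C\sigma^2v$, and $L(\check w)/L_0\to1$ in probability whenever $L_0/v\to\infty$ in probability. The second term of the minimum is useful when there are many candidates.

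The next two theorems concern the original criterion (2). Assumption A1 says only that each $\hat D_s$ maximizes the likelihood or the restricted likelihood. Lemma A3 shows that $\rho_s$ then exists almost surely.

**THEOREM 2.** *Under Assumption A1, for any designs and any $\mu$,*
$$
EL(\hat w)\le R_0+C\min\big\{\sigma(vR_0)^{1/2}+\sigma^2v,\ \sigma(\bar v\,EL_{\max})^{1/2}+\sigma^2\bar v\big\}.
$$
*In particular, $EL(\hat w)\le\{1+o(1)\}R_0$ if $R_0/v\to\infty$. Under Assumption A2, $v$ may be replaced by $1$ as in Theorem 1.*

**THEOREM 3.** *Under Assumption A1, $L(\hat w)/L_0\to1$ in probability in each of the following cases.*

(i) *$L_0/v\to\infty$ in probability, and some weights $w_N$, which may depend on $b$ but not on $\varepsilon$, satisfy $L(w_N)/L_0\to1$ in probability.*

(ii) *$L_0/(d^2\log^4N)\to\infty$ in probability, $S\le N$, the sets $\mathcal D_s$ are convex, and for some constant $c$, $\max_s\|K_s(\hat D_s)\|\le N^c$ with probability tending to one.*

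(iii) *$L_0\to\infty$ in probability, Assumption A2 holds, the sets $\mathcal D_s$ are convex, and $\|\mu\|^2=O_p(n)$.*

*Remark 1.* The conclusion is that of Theorem 1 of Zhang et al. (2014). Their assumptions imply the existence of $w_N$ in (i), because their proof makes $L(w)$ uniformly equivalent to a function not involving $\varepsilon$. Cases (ii) and (iii) dispense with this requirement. All three cases allow boundary estimates, singular Hessians and multimodal likelihoods. Scalar, diagonal and unstructured covariance matrices all form convex sets. Theorem 3 does not formally contain their theorem, which also covers other estimators $\hat D_s$ and some larger values of $S$, subject to their rate conditions. We do not claim that the threshold in (ii) is sharp.

The logarithmic factor in $v$ is unavoidable.

**THEOREM 4.** *Fix $0<a<1$. There is $c_a>0$ such that, for all sufficiently large $N$ and all $2\le S\le N^a$, there are $S$ candidates with $p_s=1$ and $\mathcal D_s=[0,\infty)$ or $\{0\}$, fitted by maximum likelihood, with the following properties.*

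(i) *Every data-dependent weight vector $\tilde w\in\mathcal W$ satisfies*
$$
\sup_\mu E\{L(\tilde w)-L_0\}\ge c_a\sigma^2S\log N .
$$

(ii) *For every $\xi\ge0$ there is a mean under which $L_0\ge\xi$, the loss of candidate $S$ is distributed as $\xi+\sigma^2\chi_1^2$, and, with probability at least $1-1/N$,*
$$
\min\{L(\hat w),L(\check w)\}\ge L_0+c_a\sigma^2S\log N .
$$

For candidates with $J_s\le1$ and this range of $S$, part (i) and Theorem 1 identify $\sigma^2S\log N$ as the order of the minimax excess loss in the worst design. In part (ii), take $\xi$ to be any fixed positive multiple of $v$. It follows that divergence of $R_0/v$ in Theorem 2, or of $L_0/v$ in Theorem 3(i), cannot be replaced by a fixed lower bound. The construction uses a very large mean and very unequal clusters. For bounded $S$, Theorem 1 shows that unequal clusters are necessary.

Finally, replace $\sigma^2$ by a positive estimator $\hat\sigma^2$ in $K_s$, in (2) and (3), and in Assumption A1. The derivative in (2) is taken with $\hat\sigma^2$ held fixed. Let $\gamma^2=N(\hat\sigma^2/\sigma^2-1)^2$, and let $\Pi$ project onto the span of all columns of all $X_{(s)}$ and $Z_{(s)}$.

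**THEOREM 5.** *For any $\hat\sigma^2$, Theorem 1 holds with $x+\gamma^2$ in place of $x$ on the right of (4). Suppose further that $\hat\sigma^2$ is a function of $(I-\Pi)y$, that $E\gamma^2\le c_0$, and that each $\hat D_s$ is a function of $(\Pi y,\hat\sigma^2)$. Then Theorems 2 and 3 hold, with $C$ depending also on $c_0$.*

The residual mean square $\|(I-\Pi)y\|^2/(N-\mathrm{rank}\,\Pi)$ qualifies if $\mathrm{rank}\,\Pi/N$ is bounded away from one and $\|(I-\Pi)\mu\|^2=O(N^{1/2})$. Under Assumption A1, the condition on $\hat D_s$ concerns only the breaking of ties. Fits that use a separate estimate of $\sigma^2$ in each candidate are not covered by our results for $\hat w$.

## 3. EXAMPLES

*Example 1.* Consider a weak random intercept,
$$
y_{ij}=\beta_1+\beta_2x_j+b_i+\varepsilon_{ij}\quad(i=1,\ldots,n;\ j=1,\ldots,m),\qquad b_i\sim N(0,\theta_n),\quad\theta_n\to0 .
$$
The $b_i$ are independent. The quantities $m$, $\beta_1$, $\beta_2\ne0$ and $x_j$ are fixed, with $\sum_jx_j=0$ and $\sum_jx_j^2>0$. Four candidates include or omit the slope and the random intercept. Assumption A2 holds.

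Every fit acts as a scalar on the $(n-1)$-dimensional space of between-cluster contrasts. Let $\bar\mu$ and $\bar y$ be the projections of $\mu$ and $y$ onto it. Then
$$
L_0\ge\min_\alpha\|\alpha\bar y-\bar\mu\|^2 .
$$
Conditioning on $\bar y$ shows that the right side is distributed as $m\theta_n\sigma^2(\sigma^2+m\theta_n)^{-1}\chi^2_{n-2}$. Theorem 3(iii) therefore gives asymptotic optimality whenever $n\theta_n\to\infty$.

The candidate with the slope and no random intercept has risk $\|\bar\mu\|^2+2\sigma^2=O_p(n\theta_n+1)$. A candidate without the slope has risk at least $n\beta_2^2\sum_jx_j^2$. Hence Condition (A1) of Zhang et al. (2014) requires $n^{1/2}\theta_n\to\infty$. The boundary of the range covered thus moves from $n^{-1/2}$ to $n^{-1}$.

*Example 2.* Divergence of $L_0$ cannot be omitted from Theorem 3(iii). Let $\sigma=1$ and let $e_j$ be the coordinate vectors. Take $X_{(1)}=e_1$, $X_{(2)}=(e_1,e_2)$, no random effects, and $\mu=\xi^{1/2}e_3$. Then
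$$
L(w)=\xi+\varepsilon_1^2+w_2^2\varepsilon_2^2,\qquad \hat w_2=\max(0,1-\varepsilon_2^{-2}).
$$
For every fixed $\xi$, the law of $L(\hat w)/L_0$ is nondegenerate and does not depend on $N$.

## APPENDIX

### Assumptions

Let $c_s(D)=\log\det\{I+K_s(D)\}$ for maximum likelihood, and $c_s(D)=\log\det\{I+Q_s'K_s(D)Q_s\}$ for restricted maximum likelihood.

*Assumption A1.* For every $s$ and $y$, $\hat D_s$ is a measurably chosen global minimizer of $y'A_s(D)y+\sigma^2c_s(D)$ over $\mathcal D_s$.

*Assumption A2.* For some constant $c$, the numbers $S$, $p_s$ and $k_s$ are at most $c$, and $Z_{(s),i}'Z_{(s),i}\preceq cZ_{(s),j}'Z_{(s),j}$ for all $s,i,j$.

Assumption A1 requires existence of a minimizer but not uniqueness. For random intercepts, the matrix inequality in Assumption A2 says that ratios of cluster sizes are bounded.

### Preliminary lemmas

Take $\sigma=1$. To prepare for Theorem 5, let the fits and criteria use a working variance $\eta$, equal to $1$ in Theorems 1–4. After dividing $D$ by $\eta$, we have $K_s(D)=Z_{(s)}\mathrm{diag}(D,\ldots,D)Z_{(s)}'$, and the objective in Assumption A1 is $y'A_s(D)y+\eta c_s(D)$. This rescaling preserves the span and convexity of $\mathcal D_s$.

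For a pair $u=(f,M)$ consisting of an $N$-vector and a symmetric matrix, put
$$
|u|^2=\|f\|^2+\|M\|_F^2,\qquad u(\varepsilon)=f+M\varepsilon,
$$
$$
\Delta(u)=\varepsilon'f+\varepsilon'M\varepsilon-\mathrm{tr}\,M,\qquad \bar\Delta(u)=|\varepsilon'f|+|\varepsilon'M\varepsilon-\mathrm{tr}\,M| .
$$
Let $u_s(D)=(-A_s(D)\mu,P_s(D))$, $\hat u_s=u_s(\hat D_s)$ and $\hat u_w=\sum_sw_s\hat u_s$. Then $\hat u_w(\varepsilon)=\hat\mu(w)-\mu$.

For a list $\mathcal I$ of candidates, let $\mathcal U_{\mathcal I}$ consist of all sums $\sum_{s\in\mathcal I}\alpha_su_s(D_s)$, where $\sum|\alpha_s|\le2$ and each $D_s$ is a nonnegative-definite element of the span of $\mathcal D_s$. A repeated candidate has a separate coefficient and matrix at each occurrence. Every member has $\|M\|\le2$, and the set is closed under multiplication by numbers in $[0,1]$.

Put $d_{\mathcal I}=\sum_{s\in\mathcal I}(1+J_s)$ and $v_{\mathcal I}=d_{\mathcal I}\log N$. We use only the lists $(1,\ldots,S)$ and $(s,t)$. When Assumption A2 is invoked, set $v_{\mathcal I}=1$ instead and allow $C$ to depend on $c$.

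**LEMMA A1.** *For $r\ge1$ and $0<\delta\le1$, the set $\{u\in\mathcal U_{\mathcal I}:|u|\le r\}$ has a partition into at most $(e/\delta)^{Cv_{\mathcal I}}$ cells, within each of which $|u-\tilde u|\le\delta r$ and $\|M-\tilde M\|\le\delta$.*

*Proof.* We use the bound of Warren (1968), in the form given by Goldberg & Jerrum (1995, Corollary 2.1): if $l\ge k$, then $l$ polynomials of degree at most $g$ in $k$ real variables have at most $(8egl/k)^k$ sign patterns in $\{-1,0,1\}^l$. Related algebraic arguments have been used for tuning penalized regression (Balcan et al., 2022).

The family has $d_{\mathcal I}$ real parameters. Let $q=\prod_{s\in\mathcal I}\det(I+Q_s'K_sQ_s)>0$. By (1) and Cramer's rule, $q$ and its product with any entry of $f$ or $M$ are polynomials of degree at most $2Nd_{\mathcal I}$.

Use a grid of mesh $\delta r/(2N)$ on $[-r,r]$ for the entries of $f$, and of mesh $\delta/(2N)$ on $[-2,2]$ for those of $M$. The positions of all entries relative to these grids determine a cell of the required size. They are given by the signs of $l\le CN^3/\delta$ polynomials of the form $q\times(\text{entry}-\text{grid point})$. The number of patterns is at most $(16eNl)^{d_{\mathcal I}}$ if $l\ge d_{\mathcal I}$, and at most $3^{d_{\mathcal I}}$ otherwise. This proves the general assertion.

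Under Assumption A2, let $q_{si}=\det(I+Z_{(s),i}D_sZ_{(s),i}')$. The identities
$$
\det(I+ZDZ')=\det(I+Z'ZD),\qquad (I+ZDZ')^{-1}=I-ZD(I+Z'ZD)^{-1}Z'
$$
show that $q_{si}$, and its product with the $i$th block of $B_s$, are polynomials of degree at most $k_s$. Let $q_i=\prod_{s\in\mathcal I}q_{si}$, and let $F$ be diagonal with value $q_i$ on cluster $i$. Since $q_{si}=\det(I+D_s^{1/2}Z_{(s),i}'Z_{(s),i}D_s^{1/2})$, Assumption A2 gives $C^{-1}\le q_i/q_1\le C$.

By (1), $A_s=B_s-B_sX_{(s)}\Gamma_sX_{(s)}'B_s$ and $A_s\mu=B_s(\mu-X_{(s)}\beta_s)$ for a $p_s\times p_s$ matrix $\Gamma_s$ and a $p_s$-vector $\beta_s$. Regard these as additional free variables. Then $F$, $Ff$ and $FMF$ are polynomial maps of bounded degree in boundedly many variables. Consequently the triples
$$
(F_1,f_1,M_1)=(F/q_1,\ Ff/q_1,\ FMF/q_1^2)
$$
lie in a fixed linear space of dimension at most $C$.

For $|u|\le r$, they lie in a ball of radius $C$ for the norm
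$$
\max(\|F_1\|,\ \|f_1\|/r,\ \|M_1\|,\ \|M_1\|_F/r).
$$
As $\|F_1^{-1}\|\le C$, the map to $u=(F_1^{-1}f_1,F_1^{-1}M_1F_1^{-1})$ is $C$-Lipschitz on these triples, into the norm $\max(|u|/r,\|M\|)$. The volume bound for covering a finite-dimensional ball gives at most $(C/\delta)^C$ cells. ∎

**LEMMA A2.** *There is a function $\zeta_{\mathcal I}\ge0$ of $\varepsilon$ with $\mathrm{pr}\{\zeta_{\mathcal I}^2>C(v_{\mathcal I}+x)\}\le e^{-x}$ for all $x\ge0$, such that every $u\in\mathcal U_{\mathcal I}$ satisfies*
$$
\bar\Delta(u)\le\zeta_{\mathcal I}(|u|+\zeta_{\mathcal I}),\qquad |u|\le2\|u(\varepsilon)\|+\zeta_{\mathcal I}. \tag{A1}
$$

*Proof.* For a fixed pair, the tail bounds for Gaussian linear and quadratic forms (Bellec, 2018, equation (3.4) and Lemma 3.1) give
$$
\mathrm{pr}\{\bar\Delta(u)>4|u|t^{1/2}+2\|M\|t\}\le4e^{-t}. \tag{A2}
$$
Put $u^\sharp=(2Mf,M^2)$, so that $\|u(\varepsilon)\|^2-|u|^2=\Delta(u^\sharp)$.

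Fix $r\ge1$. For $|u|\le r$ and $j\ge0$, let $\pi_ju$ be a fixed representative of its cell in Lemma A1 with $\delta=2^{-j}$, and let $\pi_{-1}u=0$. The increments $\pi_ju-\pi_{j-1}u$ and $(\pi_ju)^\sharp-(\pi_{j-1}u)^\sharp$ take at most $\exp\{C(j+1)v_{\mathcal I}\}$ values. Their norms are at most $C2^{-j}r$, and their matrix parts have operator norms at most $C2^{-j}$.

Apply (A2) to these increments with $t=x+C'(j+1)v_{\mathcal I}$, for a sufficiently large $C'$, and sum over $j$. With probability at least $1-e^{-x}$,
$$
\sup_{|u|\le r}\{\bar\Delta(u)+\bar\Delta(u^\sharp)\}\le C\{r(v_{\mathcal I}+x)^{1/2}+v_{\mathcal I}+x\}.
$$
Choose $r=C''(v_{\mathcal I}+x)^{1/2}\ge1$ so that the right side is at most $r^2/2$. Then (A1) holds with $r$ in place of $\zeta_{\mathcal I}$ when $|u|\le r$. If $|u|>r$, applying the bound to $ru/|u|$ gives $\bar\Delta(u)\le r|u|/2$ and $\|u(\varepsilon)\|^2\ge|u|^2/2$, so (A1) again holds. Take $\zeta_{\mathcal I}$ to be the least nonnegative number satisfying (A1). ∎

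Write $\zeta=\zeta_{(1,\ldots,S)}$ and $\bar\zeta=\max_{s,t}\zeta_{(s,t)}$. A union bound gives $\mathrm{pr}\{\bar\zeta^2>C(\bar v+x)\}\le e^{-x}$.

The next lemma controls $h_s=\rho_s-\mathrm{tr}\,\hat P_s$ and $h(w)=\sum_sw_sh_s$. Hansen & Sokol (2014) showed that the divergence can underestimate the degrees of freedom of nonlinear least squares; see also Mikkelsen & Hansen (2018), and Tibshirani & Rosset (2019) on excess degrees of freedom. We apply a one-sided inequality of this kind to likelihood fits and localize it to an arbitrary event.

**LEMMA A3.** *Let Assumption A1 hold with $\eta$ nonrandom. Then $\hat\mu_s$ is differentiable and $h_s\ge0$ almost everywhere, and $Eh_s\le E\Delta(\hat u_s)$.*

*Moreover, fix $w$, a pair $u_0$ and a measurable set $\Omega\subset\mathbb R^N$. If $\hat u_w-u_0\in\mathcal U_{\mathcal I}$ and $|\hat u_w-u_0|\le r$ for every $y\in\Omega$, then*
$$
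E\{h(w)1_\Omega(y)\}\le C(rv_{\mathcal I}^{1/2}+v_{\mathcal I}). \tag{A3}
$$

*Proof.* We use Alexandrov's theorem (Villani, 2009, Theorem 14.25). A finite convex function $\psi$ has a second-order Taylor expansion at almost every $y$. At such points, its subgradients at $y+z$ equal $\nabla\psi(y)+\nabla^2\psi(y)z+o(\|z\|)$.

Suppose the gradient has at most linear growth. The $i$th coordinate of a subgradient is nondecreasing in $y_i$, so its Stieltjes measure dominates its almost-everywhere derivative. Integration by parts against the normal density, one coordinate at a time, gives
$$
E\,\mathrm{tr}\,\nabla^2\psi(y)\le E[\varepsilon'\{\nabla\psi(y)-\mu\}]. \tag{A4}
$$

The function
$$
\varphi_s(y)=\tfrac12\sup_{D\in\mathcal D_s}\{y'P_s(D)y-\eta c_s(D)\}
$$
is finite and convex. The quadratic indexed by $\hat D_s(y)$ touches it from below at $y$. Hence $\hat\mu_s(y)$ is a subgradient, of norm at most $\|y\|$, and almost everywhere $\partial\hat\mu_s/\partial y'=\nabla^2\varphi_s\succeq\hat P_s$. With (A4), this proves the first assertions.

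For (A3), assume that $\Omega$ is nonempty. Let $\mathcal V$ be the nonrandom set of values taken by $\hat u_w$ on $\Omega$. Let $\mathcal P$ be the closure of the set of values taken by $(\hat P(w),\eta\sum_sw_sc_s(\hat D_s))$ on $\Omega$. Define
$$
\psi(y)=\tfrac12\max_{(P,c)\in\mathcal P}(y'Py-c).
$$
The maximum is attained because $0\preceq P\preceq I$ and $c\ge0$. The function $\psi$ is convex and agrees with $\sum_sw_s\varphi_s$ on $\Omega$. Their second-order expansions agree at every density point of $\Omega$ where both exist. Thus their Hessians agree almost everywhere on $\Omega$.

For almost every $y$, any maximizer $(P,c)$ satisfies $\nabla\psi=Py$ and $\nabla^2\psi\succeq P$. The pair $(P\mu-\mu,P)$ belongs to the closure of $\mathcal V$, so
$$
\sup_{u\in\mathcal V}\Delta(u)-\{\varepsilon'(\nabla\psi-\mu)-\mathrm{tr}\,\nabla^2\psi\}\ \ge\ \mathrm{tr}(\nabla^2\psi-P)\ \ge\ 0 .
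$$
On $\Omega$ we may take $P=\hat P(w)$, and the middle expression then equals $h(w)$ almost everywhere. Taking expectations and using (A4), $E\Delta(u_0)=0$ and (A1), we obtain
$$
E\{h(w)1_\Omega\}\le E\sup_{u\in\mathcal V}\Delta(u-u_0)\le E\{\zeta_{\mathcal I}(r+\zeta_{\mathcal I})\}.
$$
Lemma A2 now gives (A3). ∎

### Proof of Theorem 1

This step follows the strong-convexity argument of Bellec (2018) and Peng (2026), with Lemma A2 supplying uniformity over the variance components.

Let $(\tilde w,\kappa)$ be $(\check w,0)$ or, under Assumption A1, $(\hat w,1)$. Terms multiplied by $\kappa=0$ are omitted. Put $\gamma=N^{1/2}|\eta-1|$. The criterion minimized by $\tilde w$ equals
$$
\|\varepsilon\|^2+L(w)-2\Delta(\hat u_w)+2(\eta-1)\mathrm{tr}\,\hat P(w)+2\kappa\eta h(w).
$$
For any $w$, let $u=(f,M)=\hat u_{\tilde w}-\hat u_w$. The first-order condition on $\mathcal W$ shows that the criterion at $w$ exceeds its minimum by at least $\|u(\varepsilon)\|^2$. Since $h(\tilde w)\ge0$ when $\kappa=1$,
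$$
L(\tilde w)-L(w)-2\kappa\eta h(w)\le2\Delta(u)-2(\eta-1)\mathrm{tr}\,M-\|u(\varepsilon)\|^2 .
$$
By (A1) and $|\mathrm{tr}\,M|\le N^{1/2}|u|$, the first two terms on the right sum to at most $4(\zeta+\gamma)\{\|u(\varepsilon)\|+\zeta\}$. Maximizing over $\|u(\varepsilon)\|$ bounds the whole right side by $8(\zeta+\gamma)^2$.

Alternatively, those two terms are linear in $u=\sum_{s,t}\tilde w_sw_t(\hat u_s-\hat u_t)$. We may apply the same estimate to each difference, using $\|\hat\mu_s-\hat\mu_t\|\le2L_{\max}^{1/2}$. Thus, simultaneously for all $w$,
$$
L(\tilde w)\le L(w)+2\kappa\eta h(w)+8\min\{(\zeta+\gamma)^2,\ (\bar\zeta+\gamma)(L_{\max}^{1/2}+\bar\zeta)\}. \tag{A5}
$$
Set $\kappa=\gamma=0$ and apply the tail bounds for $\zeta$ and $\bar\zeta$. ∎

### Proof of Theorem 2

Lemmas A2 and A3 and the Cauchy–Schwarz inequality give
$$
Eh(w)\le E\Delta(\hat u_w)\le2E[\zeta\{L(w)^{1/2}+\zeta\}]\le C[\{vR(w)\}^{1/2}+v]. \tag{A6}
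$$
Applying the same argument to each $h_s$, with $\bar\zeta$, gives $Eh(w)\le C\{(\bar v\,EL_{\max})^{1/2}+\bar v\}$. Take expectations in (A5), with $\kappa=\eta=1$ and $w$ minimizing $R(w)$. ∎

### Proof of Theorem 3

By (A5), it suffices to find $w$ with $L(w)/L_0\to1$ in probability and $h(w)=o_p(L_0)$. The bounds below are uniform over nonrandom $\eta\in(0,1.1]$ and over $\mu$, with $\|\mu\|^2/n$ restricted to a bounded range in case (iii). They therefore also hold under the joint law. Constants may depend on those in the hypotheses.

*Case* (i). Take $w=w_N$ and $r_l=2^lv^{1/2}$ for $l\ge0$. By (A3) with $u_0=0$,
$$
E\{h(w)1(|\hat u_w|\le r_l)\}\le Cr_lv^{1/2}.
$$
Summing over the successive shells gives
$$
E\frac{h(w)}{(|\hat u_w|+v^{1/2})^{3/2}}\le Cv^{1/2}\sum_{l\ge0}r_l^{-1/2}\le Cv^{1/4}.
$$
By (A1), $h(w)=O_p[v^{1/4}\{L(w)+v\}^{3/4}]=o_p(L_0)$.

*Reduction for cases* (ii) *and* (iii). Put $U=\sum_sh_s/(1+\|\hat P_s\|_F)$. Since $0\preceq w_s\hat P_s\preceq\hat P(w)$, every $w$ satisfies
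$$
h(w)\le U\{1+\|\hat P(w)\|_F\}\le U\{1+2L(w)^{1/2}+\zeta\}.
$$
Take $w$ to minimize $L$. It remains to show that $U=O_p(d\log^2N)$ in case (ii) and $U=O_p(1)$ in case (iii).

Fix $s$, and consider two responses $y_1,y_2$ at which $\zeta_{(s,s)}\le z$. Let $D_j=\hat D_s(y_j)$ for $j=1,2$, and let $D_0=(D_1+D_2)/2\in\mathcal D_s$. For the rest of this proof, $K_j,B_j,A_j,P_j,u_j,c_j$ denote the values for candidate $s$ at $D_j$. With $\Sigma_j=I+Q_s'K_jQ_s\succeq I$,
$$
\Sigma_j^{-1}-\Sigma_0^{-1}+\Sigma_0^{-1}(\Sigma_j-\Sigma_0)\Sigma_0^{-1}=(\Sigma_j^{-1}-\Sigma_0^{-1})\Sigma_j(\Sigma_j^{-1}-\Sigma_0^{-1}).
$$
Summing over $j=1,2$ gives $\sum_j(A_j-A_0)\succeq\sum_j(A_j-A_0)^2$. Hence
$$
\sum_j|u_j-u_0|^2\le\sum_j\{\mu'(A_j-A_0)\mu+\mathrm{tr}(A_j-A_0)\}.
$$
By (A1), the $j$th term on the right differs from $y_j'(A_j-A_0)y_j$ by at most $2z(|u_j-u_0|+z)$. By Assumption A1, $y_j'(A_j-A_0)y_j\le\eta(c_0-c_j)$.

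Put $g=2c_0-c_1-c_2$, which is nonnegative by concavity. Absorbing the terms linear in $|u_j-u_0|$ into the left side yields
$$
|u_1-u_2|^2\le2\sum_j|u_j-u_0|^2\le2.1\,\eta g+Cz^2. \tag{A7}
$$
For $K\succeq0$, the second derivative of $\log\det(I+K)$ in direction $H$ is at least $-\|H\|_F^2$. Thus nonnegative-definite $H_1,H_2$ satisfy
$$
2\log\det\{I+(H_1+H_2)/2\}-\sum_j\log\det(I+H_j)\le\|H_1-H_2\|_F^2/4. \tag{A8}
$$

*Case* (ii). Suppose also that $\|P_j\|_F\le t$ and $\|K_j\|\le N^c$ for $j=1,2$. Let $H_j$ be $K_j$ or $Q_s'K_jQ_s$, according to the likelihood used. By (1), its eigenvalues satisfy $\sum\lambda^2/(1+\lambda)^2\le t^2$.

Split $H_j=H_j^-+H_j^+$ according to whether the eigenvalues are at most one or greater than one. Then $\|H_j^-\|_F^2\le4t^2$ and $\mathrm{rank}\,H_j^+\le4t^2$. On nonnegative-definite matrices, $\log\det(I+\cdot)$ is increasing and subadditive. Therefore (A8) gives
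$$
g\le\|H_1^--H_2^-\|_F^2/4+2\sum_j\log\det(I+H_j^+)\le Ct^2\log N .
$$

Let $v_s=(1+J_s)\log N$, and choose $z^2=Cv_s$ so that $\mathrm{pr}(\zeta_{(s,s)}>z)\le N^{-2}$. For integers $0\le l\le\log_2N$, define
$$
\Omega_{sl}=\{\zeta_{(s,s)}\le z,\ \|K_s(\hat D_s)\|\le N^c,\ \|\hat P_s\|_F\le2^l\}.
$$
By (A7), the values of $\hat u_s$ on $\Omega_{sl}$ have diameter at most $C2^lv_s^{1/2}$. Applying (A3), centred at one of these values, gives $E(h_s1_{\Omega_{sl}})\le C2^lv_s$.

As $\|\hat P_s\|_F\le N^{1/2}$, the event $\Omega=\bigcap_s\bigcup_l\Omega_{sl}$ has probability tending to one. Summation over shells and candidates gives $E(U1_\Omega)\le C\sum_sv_s\log N=Cd\log^2N$.

*Case* (iii). Fix $z$, and suppose first that $\|K_j\|\le0.1$ for $j=1,2$. We have $K_1-K_2=(I+K_1)(B_2-B_1)(I+K_2)$, and $\|B_j-A_j\|_F\le p_s^{1/2}$ by (1). For either likelihood, (A8) gives
$$
g\le(1.1^4/4)(|u_1-u_2|+2p_s^{1/2})^2 .
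$$
Because $2.1\times1.1^5/4<1$, inequality (A7) implies $|u_1-u_2|\le C(1+z)$. By (A3),
$$
E[h_s1\{\zeta_{(s,s)}\le z,\ \|K_s(\hat D_s)\|\le0.1\}]\le C(1+z).
$$

If instead $\|K_s(\hat D_s)\|>0.1$, Assumption A2 implies that every block has an eigenvalue of at least $0.1/c$. Hence $\|\hat P_s\|_F^2\ge n/C$. For every response, $|\hat u_s|^2\le\|\mu\|^2+nk_s+p_s\le Cn$, so (A3) gives $Eh_s\le Cn^{1/2}$. Since $S$ is bounded and $\zeta_{(s,s)}=O_p(1)$, these bounds prove $U=O_p(1)$. ∎

### Proof of Theorem 4

*The design.* Use clusters of size one. Let $m=\lfloor(N-2)/(S-1)\rfloor-1$, so that $m\ge N^{1-a}/2$ for large $N$. Define $\tau$ by $\bar\Phi(\tau)=m^{-1/2}$, where $\bar\Phi$ is the standard normal upper tail. Then $\tau^2/\log m\to1$, so $(S-1)\tau^2$ is at least a positive multiple of $S\log N$.

Label two observations $*$ and $\dagger$, and label others $(s,i)$ for $1\le s<S$ and $0\le i\le m$. Denote the corresponding coordinate vectors by $e_*$, $e_\dagger$ and $e_{si}$. For a large number $T$, set $H=T^{4m}$, $t_0=0$, $\lambda_0=1$, and
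$$
t_i=T^{m+1-i},\qquad \lambda_i=\lambda_{i-1}\exp\{-(t_i-\tau)^2/i\}\qquad(1\le i\le m).
$$
Candidate $s<S$ has $X_{(s)}=e_*+H^{-1}\sum_it_ie_{si}$. Its random-effect covariate is $\lambda_i^{1/2}$ at $(s,i)$ and zero elsewhere, and its variance parameter is $\theta\ge0$. Candidate $S$ has $X_{(S)}=e_*$ and no random effect. Consider means
$$
\mu=He_*+\xi^{1/2}e_\dagger+\sum_{s<S}\sum_{i\ge1}\nu_{si}e_{si},\qquad \nu_{si}\in\{0,\tau/2\}.
$$

The law of $y-He_*$ does not depend on $T$. Let $\mathcal O$ be the open set of its values for which no $y_{si}$ equals $\tau$ and every block $s$ has some $i\ge1$ with $y_{si}>\tau$. Let $j_s$ be the first such index. For large $N$,
$$
\mathrm{pr}(\mathcal O^c)\le S\exp(-m^{1/2})\le1/(2N).
$$
Now hold $N$ fixed and let $T\to\infty$. Deterministic order terms below are uniform on compact subsets of $\mathcal O$.

*The likelihood fits.* We claim that, for $s<S$,
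$$
\hat\mu_s=He_*+\sum_{i\ge j_s}t_ie_{si}+O\{(\log T)^{1/2}\}. \tag{A9}
$$
Write $y_i=y_{si}$, $r_i=y_i-t_i$ and $a_i=(1+\theta\lambda_i)^{-1}$. The estimates minimize the coercive function
$$
\ell(\beta,\theta)=(y_*-\beta)^2+\sum_{i=0}^m\{a_i(y_i-\beta t_i/H)^2+\log(1+\theta\lambda_i)\}.
$$
Comparison with $\ell(H,0)$ gives $\hat\beta=H+O(T^m)$. Hence $\hat\beta t_i/H=t_i+O(T^{-2m})$ and $(y_i-\hat\beta t_i/H)^2=r_i^2+o(1)$. For $1\le j\le m+1$, define
$$
V_j=\sum_{i=0}^{j-1}\log(\lambda_i/\lambda_{j-1})+\sum_{i\ge j}r_i^2=\sum_{1\le i<j}(t_i-\tau)^2+\sum_{i\ge j}r_i^2 .
$$
Evaluation at $\beta=H$ and $\theta=T^{3m}/\lambda_{j-1}$ shows that $\min\ell\le V_j+O(\log T)$ for every $j$.

Conversely, let $k$ be the first index $i\ge1$ with $\hat\theta\lambda_i\le T^{-3m}$, or $m+1$ if there is none. Then $\hat a_ir_i^2=r_i^2+o(1)$ for $i\ge k$, while $\hat\theta\lambda_{k-1}>T^{-3m}$ if $k\ge2$. Consequently,
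$$
\min\ell\ge V_k+(y_*-\hat\beta)^2+\sum_{i<k}\hat a_ir_i^2-O(\log T).
$$
Now $V_{j+1}-V_j=2t_j(y_j-\tau)+\tau^2-y_j^2$, and $t_1,\ldots,t_m$ decrease by successive factors of $T$. Thus $V_{j_s}$ is smaller than every other $V_j$ by at least a positive multiple of $T$. The two bounds on $\min\ell$ force $k=j_s$ and
$$
(y_*-\hat\beta)^2+\sum_{i<j_s}\hat a_ir_i^2=O(\log T).
$$
The fitted values are $\hat\beta$ at $*$, $y_i-\hat a_i(y_i-\hat\beta t_i/H)$ at $(s,i)$, and zero elsewhere. This proves (A9).

By the proof of Lemma A3, each coordinate of $\hat\mu_s$ is nondecreasing in the corresponding response. On a closed coordinate cube in $\mathcal O$, $j_s$ is constant, and (A9) bounds the oscillation of $\hat\mu_s$ by $O\{(\log T)^{1/2}\}$. The integral of $\rho_s\ge0$ over the cube therefore has the same bound. Hence $\rho_s/T\to0$ in probability on $\mathcal O$.

Put $x_s=w_st_{j_s}$ for $s<S$. Since $\hat\mu_S=y_*e_*$ and $t_{j_s}\ge T$, equation (A9) gives
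$$
\hat\mu(w)=y_*e_*+\sum_{s<S}x_s\{e_{sj_s}+o(1)\},\qquad x_s\ge0,\quad\sum_{s<S}x_s/t_{j_s}\le1. \tag{A10}
$$
The $o(1)$ terms do not depend on $w$, and the last constraint is eventually inactive on every bounded set.

*Part* (ii). Take all $\nu_{si}=0$. No candidate fits observation $\dagger$, so $L_0\ge\xi$. Candidate $S$ has loss $\xi+\varepsilon_*^2$.

Up to additive constants, both criteria are quadratics in $x$ whose coefficients converge in probability on $\mathcal O$ to those of $\sum_s(x_s-y_{sj_s})^2$. Their minimizers therefore satisfy $x_s\to y_{sj_s}>\tau$, and both losses converge to $\xi+\varepsilon_*^2+\sum_sy_{sj_s}^2$. For sufficiently large $T$, both exceed $L_0+(S-1)\tau^2$ with probability at least $1-1/N$. This choice of $T$ does not depend on $\xi$, which only adds a constant to the losses and criteria.

*Part* (i). Take $\xi=0$. Give the $\nu_{si}$ independent priors with $\mathrm{pr}(\nu_{si}=\tau/2)=\pi$, where $\pi\bar\Phi(\tau/2)=(1-\pi)\bar\Phi(\tau)$. Expectations now include this prior.

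By (A10), in the limit the oracle can match each selected mean $\nu_{sj_s}$ exactly. The best rule based on $y$ uses its posterior mean, which is nonnegative and hence feasible. All other coordinates contribute equally to the two losses. As the prior has finite support, on $\mathcal O$ we obtain
$$
\inf_wE\{L(w)-L_0\mid y\}\longrightarrow\sum_{s<S}\mathrm{var}(\nu_{sj_s}\mid y).
$$

Given $\mathcal O$ and $j_s$, the pair $(\nu_{sj_s},y_{sj_s})$ has the law of a single pair conditioned on its response exceeding $\tau$. By the choice of $\pi$, the two values of the mean are equally likely. Under them the overshoot $y_{sj_s}-\tau$ has densities $f_\tau$ and $f_{\tau/2}$, where, with $\phi$ the standard normal density,
$$
f_t(x)=\phi(t+x)/\bar\Phi(t)\ge t\exp(-tx-x^2/2)\qquad(x\ge0).
$$
For $\tau\ge1$, both densities are at least $\tau e^{-3/2}/2$ on $[0,1/\tau]$. Therefore
$$
E\{\mathrm{var}(\nu_{sj_s}\mid y)\mid\mathcal O\}=\frac{\tau^2}{8}\int_0^\infty\frac{f_\tau f_{\tau/2}}{f_\tau+f_{\tau/2}}\,dx\ge\frac{e^{-3/2}\tau^2}{32}.
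$$
Excess loss is nonnegative, so Fatou's lemma shows that the minimum Bayes excess loss is at least $(S-1)\tau^2/C$ for sufficiently large $T$. This bounds the maximum over $\mu$ from below for every rule. ∎

### Proof of Theorem 5

Inequality (A5) is pathwise, and $\zeta$ and $\bar\zeta$ do not depend on $\eta$. Taking $\eta=\hat\sigma^2$ and $\kappa=0$ proves the first assertion.

For the second, $P_s(D)=\Pi P_s(D)\Pi$. At each fixed $\eta$, the quantities $\hat D_s$, $\hat u_w$, $h_s$, $U$ and $L(w)$ are therefore functions of $\Pi y$, which is independent of $\hat\sigma^2$. Their bounds for nonrandom $\eta$, including $h_s\ge0$, hold conditionally on $\eta=\hat\sigma^2$. In particular, (A6) gives
$$
E\{\eta h(w)\}\le CE\big(\eta[\{vE(L(w)\mid\eta)\}^{1/2}+v]\big)\le C(E\eta^2)^{1/2}[\{vR(w)\}^{1/2}+v].
$$
The bound involving $\bar v$ extends in the same way. Since $E\gamma^2\le c_0$ also bounds $E\eta^2$, taking expectations in (A5) proves Theorem 2.

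Finally, $\mathrm{pr}(\eta\le1.1)\to1$ and $\gamma=O_p(1)$. The bounds in the proof of Theorem 3 are uniform in $\eta\le1.1$, so that proof applies as well. ∎
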